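# Gradient Descent Beyond a Frozen Rate Matrix: Per-Point Learning Curves and Ghost Absorption under a Random Fourier Readout at Large Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We train one layer $W\in\mathbb R^{M'\times M}$ of a network $f_3(Wf_1(a))$ on $D$ data points, with $D$ proportional to $MM'$. Edmonds [2026] conjectured that each point's error decays at its own sensitivity $\alpha_d$. He also asked how much *ghost error*, the error in the null space of the rate matrix $R$, is absorbed as $R$ rotates. We study both questions when $f_3$ is a frozen, wide, random Fourier network. We assume that $M'\ge D^\delta$, that the data satisfy a deterministic spread condition, and that the initialization is large enough to separate the points. The number of iterations is arbitrary but fixed as $D\to\infty$.

Part I gives the exact limiting law of the learning curves of all but a vanishing fraction of the points. The network is not linearized and the data need not be random. The rate $\alpha_d$ is the leading term under heavy overparameterization, and the law supplies all corrections to it.

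Part II treats squared error with a linear output unit and isotropic data. For zero targets and ghost fraction $\gamma=1-MM'/D>0$, a frozen $R$ leaves mean squared error at least $\gamma$. Gradient descent with a little noise comes arbitrarily close to
$$E_*=\max_{0\le x\le\gamma}\frac{x^2(\gamma-x)}{1-x}\in\Big[\tfrac4{27}\gamma^3,\ \gamma^3\Big],$$
and no fixed schedule of step sizes and noise levels goes lower. For bounded targets balanced across directions, we give explicit upper and lower bounds. In particular, targets $\pm1$ are fit to any constant accuracy once $MM'\ge1.25D$.

## 1 Introduction

A frozen rate matrix makes gradient descent easy to describe. Each eigen-direction of the error decays at its eigenvalue, and the null space does not decay. When the parameters and the data points are comparable in number, however, $R$ changes substantially within a few steps. We want to know what happens then, both to an individual point and to the error that the initial $R$ cannot see.

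**Previous Methods:**

- Kernel arguments keep $R$ near its initial value, so they cannot detect ghost absorption.
- Rigorous mean-field theories for networks let $R$ move. In the proportional regime they assume random data and a bounded number of neurons.

**The ingredients here are:**

- **Randomness from the Readout:** We condition on the random function $f_3$ instead of on a random data matrix. The data can then be fixed, and both widths can grow.
- **Per-Point Law (Part I):** Each point feels a Gaussian disturbance from the others. It also feels its own past updates, each discounted by how far its gradient has since rotated.
- **Marginal Stability (Part II):** The error level controls the bulk of the Hessian spectrum. Noise lowers the error while that bulk contains negative curvature. Translation invariance keeps the dynamics away from error levels at which the bulk must be strictly positive.

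## 2 Paper Organization

- **Introduction:** Notation, results, model and related work (S3–6).
- **Part I (Per-Point Learning Curves):** Decoupling the points (S7), conditioning (S8), reading off the rates (S9).
- **Part II (Ghost Absorption):** Reduction to $M=1$ (S10), curvature (S11), lower bound (S12), upper bound (S13).
- **Part III (Conclusions).**

## 3 Notation

| Entity | Notation |
|---|---|
| Data and targets | $x_d=f_1(a_d)\in\mathbb R^M$, $X=[x_d]$, $y_d\in\mathbb R$ |
| Sizes | $m=M'$, $P=MM'$, $\rho=D/P$ |
| Readout | $f_3=\varphi\circ F$, $u_{dt}=F(W_tx_d)$ |
| Error | $e_{dt}=\varphi(u_{dt})-y_d$, $\mathcal E_t=\sum_de_{dt}^2$ |
| Sensitivity | $g_d=\nabla f_3(Wx_d)$, $\alpha_d=\lVert g_d\rVert^2$ |
| Rate matrix | $R_{dd'}=\langle g_d,g_{d'}\rangle\langle x_d,x_{d'}\rangle$ |
| Ghost fraction | $\gamma=1-1/\rho$ (negative when $MM'>D$) |
| Kernel | $K(v,v')=\exp(-\lVert v-v'\rVert^2/2m)$ |

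Unmarked matrix norms are operator norms. "Whp" means with probability tending to one as $D\to\infty$.

## 4 Table of Results

All rows assume the model of Section 5. The last three also assume the setting of Theorem 2 and use its noisy schedule. Their entries are mean squared errors.

| Setting | Frozen $R$ | Proved here |
|---|---|---|
| One point, any fixed $\rho$ | Rate $\alpha_d$ (conjectured) | Exact law (Theorem 1) |
| Targets $0$, $D=2MM'$ | At least $0.5$ | $0.028\ldots$, which is optimal |
| Targets $\pm1$, $D=2MM'$ | At least $0.5$ | Positive and at most $0.25$ |
| Targets $\pm1$, $MM'\ge1.25D$ | No forced ghost error | Arbitrarily small |

## 5 The Model/Architecture

**Readout:** Let
$$F(z)=\frac1{\sqrt N}\sum_{i=1}^N\Big(c_i\cos\frac{\langle\theta_i,z\rangle}{\sqrt m}+c_i'\sin\frac{\langle\theta_i,z\rangle}{\sqrt m}\Big),$$
where $c_i,c_i'\in\mathbb R$ and $\theta_i\in\mathbb R^m$ are independent standard Gaussians. We take $N\ge D^{C_0}$ for a large absolute constant $C_0$. The readout is frozen and is independent of $X$, $y$ and $W_0$. At initialization $\|\nabla F\|^2\to1$, so $\alpha_d\approx\varphi'(u_{d0})^2$.

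**Training:** For $t<T$,
$$W_{t+1}=W_t-\sum_dr_{dt}\,\nabla F(W_tx_d)\,x_d^\top+\nu_tB_t,\qquad r_{dt}=\psi_{dt}(u_{dt}).\tag1$$
The $B_t$ are independent standard Gaussian matrices, and $\nu_t=0$ is allowed. Gradient descent on $\frac12\mathcal E$ with step $\eta$ is the case $\psi_{dt}(u)=\eta\varphi'(u)(\varphi(u)-y_d)$. Additive weight noise is also how Edmonds models stochastic gradient descent.

**Requirements:** Fix $A\ge2$, $\delta>0$ and $T$.

- **(A1) Proportional:** $m\ge D^\delta$ and $1/A\le\rho\le A$.
- **(A2) Spread:** $\|x_d\|\le1$ and $\|XX^\top\|\le Am$. Every set $S$ of columns satisfies $\|X_S\|^2\le(\log D)^A(1+|S|/M)$.
- **(A3) Separated:** $\|W_0\|_F\le D^A$, and $\|W_0(x_d-x_{d'})\|\ge D^\delta\sqrt m$ for $d\neq d'$.
- **(A4) Smooth:** $|\psi_{dt}(0)|$, $\|\psi_{dt}'\|_\infty$, $\|\psi_{dt}''\|_\infty$ and $\nu_t$ are at most $A$.

For example, take independent uniform unit vectors $x_d$ with $M\ge D^\delta$, and give $W_0$ independent $\mathcal N(0,4D^{2\delta})$ entries. Under (A1), conditions (A2) and (A3) then hold whp after enlarging $A$. Condition (A4) covers linear, sigmoid and tanh output units with bounded targets.

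## 6 Related Work

**Per-Point Rates and Ghost Error:** Edmonds [2026] supports the rate $\alpha_d$ by one-step bounds and by simulations with independent Gaussian gradients. His Open Problems 2, 3 and 6 concern a time-varying $R$, the size of the cross-point noise, and ghost absorption.

*Our Contribution:* Our readout produces his independent gradients at initialization, and we follow the true dynamics from there.

**Convergence near Initialization:** Song et al. [2021] obtain convergence with about $D^{3/2}$ parameters. Bombari et al. [2022] need only $D\operatorname{polylog}D$, using a specially scaled initialization. Both arguments control the Jacobian near its initial value.

*Our Contribution:* For our readout, we cover every fixed $\rho$, including $\rho>1$.

**Mean-Field Dynamics:** Closed equations for glassy dynamics go back to Cugliandolo and Kurchan [1993] and were proved by Ben Arous et al. [2006]. Celentano et al. [2021] and Gerbelot et al. [2024] prove such equations for learning with random data and bounded $M'$. Montanari and Urbani [2025] study $D\propto MM'$ non-rigorously through a Gaussian-process approximation.

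Our conditioning follows Bolthausen [2014], and the auxiliary noise follows Berthier et al. [2020]. Benning and Döring [2024] apply conditioning to a single isotropic Gaussian function.

*Our Contribution:* The data are deterministic, $M$ and $M'$ may grow together, and the order parameters are $M\times M$ matrices.

**Threshold Energies:** Bray and Dean [2007] relate the height of a Gaussian landscape to its Hessian spectrum. Sellke [2024] proves that low-temperature Langevin dynamics on a pure spherical spin glass stops at the marginally stable energy. For sums of squared Gaussian functions on a sphere, Kamali and Urbani [2023] derive the dynamics non-rigorously, and Montanari and Subag [2023] prove guarantees for gradient and Hessian descent.

*Our Contribution:* We prove a threshold of Sellke's type for a network's training error. The upper bound follows his strategy, combined with the localization argument of Jin et al. [2021]. The lower bound uses a translation identity instead.

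# Part I: Per-Point Learning Curves

**The Limit Process:** We define scalars $\bar u_{dt}$ and matrices $\bar V_t\in\mathbb R^{m\times M}$, with $\bar V_0=0$ and $\bar r_{dt}=\psi_{dt}(\bar u_{dt})$. They are driven by independent centered Gaussian inputs: a sequence $(h_{dt})_t$ for each point, and a sequence of $m\times M$ matrices $(\Xi_t)_t$ whose $m$ row sequences are independent and identically distributed. The equations are
$$\bar u_{dt}=h_{dt}-\sum_{s<t}\kappa_d(t,s)\,q_d(t,s)\,\bar r_{ds},\tag2$$
$$\bar V_{t+1}=\bar V_t-\Xi_t+\sum_{s<t}(\bar V_t-\bar V_s)\,\Gamma(t,s).\tag3$$

Solving the linear recursion (3) gives $\bar V_t=-\sum_{s<t}\Xi_sQ(t,s)$ for deterministic $M\times M$ matrices $Q(t,s)$. Put $Q(t,s)=0$ for $s\ge t$. The coefficients are:

- **Self-response:** $q_d(t,s)=x_d^\top Q(t,s)x_d$.
- **Rotation:** $\kappa_d(t,s)=\exp\big(-\mathbb E\|(\bar V_t-\bar V_s)x_d\|^2/2m\big)$. This is the limiting cosine between gradients of $F$ at two points that far apart.
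- **Point noise:** $\mathbb E\,h_{dt}h_{ds}=\kappa_d(t,s)$.
- **Weight noise:** corresponding rows of $\Xi_t$ and $\Xi_s$ have covariance
$$\Sigma(t,s)=\frac1m\sum_d\kappa_d(t,s)\,\mathbb E[\bar r_{dt}\bar r_{ds}]\,x_dx_d^\top+\nu_t^2\,\mathbf 1_{t=s}\,I.$$
- **Memory:**
$$\Gamma(t,s)=\frac1m\sum_d\kappa_d(t,s)\,\mathbb E\Big[\frac{\partial\bar r_{dt}}{\partial h_{ds}}-q_d(t,s)\,\bar r_{dt}\bar r_{ds}\Big]x_dx_d^\top.$$

This is a forward recursion. The law of $\bar V_0,\dots,\bar V_t$ determines $\kappa_d(t,\cdot)$ and $q_d(t,\cdot)$, then $\bar u_{dt}$, then $\Sigma(t,\cdot)$ and $\Gamma(t,\cdot)$, and then $\bar V_{t+1}$. The covariances are valid because Gaussian kernels and Schur products of covariances are positive semidefinite. Different points follow independent processes.

**Theorem 1 (Per-Point Learning Curves).** *Assume (A1)–(A4).*

1. ***Exact Law:*** *There are $c=c(A,\delta,T)>0$ and a coupling of (1) with the limit process such that whp, for all $t\le T$,*
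$$\frac1D\sum_d(u_{dt}-\bar u_{dt})^2+\frac1D\|W_t-W_0-\bar V_t\|_F^2\le D^{-c}.$$

2. ***First Step:*** *If $\nu_0=0$, then*
$$\bar u_{d1}=\kappa_d\big(\bar u_{d0}-\|x_d\|^2\bar r_{d0}\big)+\sqrt{1-\kappa_d^2}\;Z_d,$$
$$\kappa_d=\exp\Big(-\frac1{2m}\sum_{d'}\mathbb E[\bar r_{d'0}^2]\langle x_d,x_{d'}\rangle^2\Big).$$
*Here $\bar u_{d0}$ and $Z_d$ are independent standard Gaussians.*

3. ***Own Rate:*** *Suppose all $\nu_t=0$ and $\|XX^\top\|\le\varrho m$ with $\varrho\le1$. Define the solo curve by $u^\circ_{d0}=\bar u_{d0}$ and $u^\circ_{d,t+1}=u^\circ_{dt}-\|x_d\|^2\psi_{dt}(u^\circ_{dt})$. Then $\mathbb E(\bar u_{dt}-u^\circ_{dt})^2\le C\varrho$, where $C$ depends only on $T$ and the bounds on $\psi$.*

**Remark 1 (Edmonds's predictions).** For squared error and unit data, the solo curve updates $e_d$ to $(1-\eta\alpha_d)e_d+O(\eta^2)$, with $\alpha_d=\varphi'(u^\circ_{dt})^2$. This is his conjectured rate, with a time-varying sensitivity.

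Suppose also that $XX^\top=(D/M)I$ and that $\mathbb E[\alpha_de_d^2]$ has a common initial value $\overline{\alpha\mathcal E}$. To first order in $\eta$, item 2 adds to $e_d$ a Gaussian of standard deviation $\eta\sqrt{\rho\,\alpha_d\,\overline{\alpha\mathcal E}}$. Thus the expression in his coupling hypothesis is correct as a standard deviation, though not as a bound.

In this part, $C$ and $c$ depend only on $A,\delta,T$, and $\lesssim$ hides a factor $(\log D)^C$.

## 7 Decoupling the Points

Write $V=W-W_0$ and $F_d(v)=F(W_0x_d+v)$. We compare this *true model* with the *independent model*, in which $F_1,\dots,F_D$ are independent centered Gaussian fields with covariance $K$.

The *region* of the independent model is $\{\|V\|_F\le D\}$. The region of the true model also requires $\|Vx_d\|\le D^\delta\sqrt m/4$ for every $d$. Both regions are convex.

Condition on the frequencies $\theta_i$. Then $F$ is Gaussian with covariance $N^{-1}\sum_i\cos(\langle\theta_i,z-z'\rangle/\sqrt m)$. Fix a large absolute constant $C_1$. For $C_0$ large, whp this covariance and its derivatives up to order eight are within $D^{-C_1}$ of those of $K$ on $\|z-z'\|\le4D^A$. This follows from concentration on a net, as in Rahimi and Recht [2007].

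Within the region, distinct points stay $D^\delta\sqrt m/2$ apart, where $K$ and its derivatives are superpolynomially small. Hence, on the true region, **the covariances of the two models agree up to $2D^{-C_1}$**, derivatives included.

For $r\in\mathbb R^D$, put $\|r\|_*=\|r\|_\infty/\sqrt m+\|r\|_2/\sqrt D$.

**Lemma 1 (Uniform Bounds).** *In either model, whp the following hold for all $V$ in the region, all $U$ with $\|U\|_F=1$, and all $r$. The fields are evaluated at $Vx_d$.*

- (a) $\|(F_d)_d\|_*\lesssim1$.
- (b) $\sum_d\langle\nabla F_d,Ux_d\rangle^2\lesssim1$.
- (c) $\big|\sum_dr_d\nabla^2F_d[Ux_d,Ux_d]\big|\lesssim\|r\|_*$.
- (d) $\sum_dr_d^2\|Ux_d\|^2\lesssim m\|r\|_*^2$.

*Proof.* **Step 1: One field.** A $j$th derivative of $F_d$ in a unit direction has variance $O(m^{-j})$. Dudley's bound and the Borell–TIS inequality give $\|\nabla^jF_d(v)\|\lesssim m^{(1-j)/2}$ for all $d$, all $j\le3$ and all $\|v\|\le D$.

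**Step 2: Heavy points.** Let $S$ index the $M$ largest values of $\|Ux_d\|^2$. By (A2), these values sum to $\lesssim1$, so every other value is $\lesssim1/M$. This proves (d). With Step 1, it also bounds the contribution of $S$ to (b) and (c).

**Step 3: Light points.** Fix $V$ and $U$. The Gaussian vectors
$$(F_d)_d,\qquad(\langle\nabla F_d,Ux_d\rangle)_{d\notin S},\qquad(\nabla^2F_d[Ux_d,Ux_d])_{d\notin S}$$
have covariance norms $\lesssim1$, $1/P$ and $1/P^2$. Except with probability $e^{-D\log^2D}$, their Euclidean norms are therefore $\lesssim\sqrt D$, $1$ and $1/\sqrt D$. With Cauchy–Schwarz, this gives (a)–(c) at $(V,U)$ for all $r$.

**Step 4: Net.** Take a union bound over a net of inverse polynomial mesh, which has $D^{O(P)}$ points. Step 1 controls the passage from the net to all $(V,U)$. ∎

A *$\sigma$-run* is (1) with extra independent $\mathcal N(0,\sigma^2)$ noise added to each value $u_{dt}$ and to each entry of each weight update.

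**Lemma 2 (Decoupling).** *In the independent model, for $\sigma\le1$, whp the $\sigma$-run and the $0$-run differ by $\lesssim\sigma\sqrt D$ in both $u_t$ and $V_t$. The $0$-runs of the two models can be coupled so that whp they differ by $o(1)$. Distances are Euclidean.*

*Proof.* **Step 1: Stability.** By (b), the maps $V\mapsto(F_d(Vx_d))_d$ and $r\mapsto\sum_dr_d\nabla F_d\,x_d^\top$ have Lipschitz constants $\lesssim1$. By (a) and (A4), $\|r_t\|_*\lesssim1$, so (c) makes the second expression Lipschitz in $V$ as well.

Induction on $t$ gives the difference $\lesssim\sigma\sqrt D$ in either model, for as long as both runs remain in the region. Every step has length $\lesssim\sqrt D$, so runs of the independent model do remain there.

**Step 2: No point travels far.** In the independent model, let $\mathcal G$ be the event that Lemma 1 holds and all $\|B_t\|_F\le2\sqrt P$. Let $\mathcal H$ be the reproducing kernel space of $K$. Each $f\in\mathcal H$ satisfies $|f|\le\|f\|_{\mathcal H}$ and $\|\nabla f\|\le\|f\|_{\mathcal H}/\sqrt m$.

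Shift $(F_1,\dots,F_D,B)$ by a vector of Cameron–Martin norm $a$. At fixed $V$ and $r$, this changes $u$ by at most $a$. By (d), it changes the weight update by $\lesssim a$. As in Step 1, $V_t$ is therefore $\lesssim1$-Lipschitz on $\mathcal G$ in this norm.

Replacing $F_d(v)$ by $F_d(-v)$ and $B$ by $-B$ negates $V_t$. Thus each coordinate of $V_tx_d$ has median zero. Gaussian isoperimetry and a union bound give $\max_d\|V_tx_d\|\lesssim\sqrt m$ whp. The run therefore stays well inside the true region.

**Step 3: Switching models.** Take $\sigma=1/D$, and regard the noisy values and weight updates as successive observations. Given the past, the next observation is Gaussian in either model (see Step 0 of Section 8).

Consider a past of norm at most $D$ that lies inside the true region. The two models' covariance matrices for these observations have dimension and norm $D^{O(1)}$. They are at least $D^{-2}I$ and differ by $D^{-C_1+O(1)}$. So the conditional laws are $o(1)$ apart in total variation when $C_1$ is large.

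The two $\sigma$-runs can thus be made equal whp. By Steps 1 and 2, each $0$-run stays within $\lesssim D^{-1/2}$ of this common run, and so never leaves its region. ∎

## 8 Conditioning on the Past

Define the *$\sigma$-limit process* by adding $\sigma^2\mathbf 1_{t=s}$ to $\mathbb Eh_{dt}h_{ds}$ and $\sigma^2\mathbf 1_{t=s}I$ to $\Sigma(t,s)$.

**Lemma 3 (Continuity).** *For $\sigma\le1$, the matrices $Q,\Sigma,\Gamma$ have norm at most $C$. The $\sigma$-limit and $0$-limit processes can be coupled with expected squared distance at most $C\sigma^cD$.*

*Proof.* Follow the forward recursion, using $\|m^{-1}\sum_da_dx_dx_d^\top\|\le A\max_d|a_d|$. Inductively the matrices are bounded. Also, $\bar u_{dt}$ and $\bar r_{dt}$ are functions of $h_d$ with bounded values at zero and bounded first and second derivatives.

Covariance matrices at distance $\epsilon$ have square roots at distance at most $\sqrt\epsilon$. Use these roots to generate both processes from the same standard Gaussians. Each stage of the recursion then turns a discrepancy $\epsilon\le1$ into at most $C\sqrt\epsilon$. There are $O(T)$ stages. ∎

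**Lemma 4 (Conditioning).** *In the independent model, for $1/D\le\sigma\le1$, the $\sigma$-run and the $\sigma$-limit process can be coupled so that whp*
$$\|u_t-\bar u_t\|+\|V_t-\bar V_t\|_F\le(\sigma^{-1}\log D)^C\sqrt{D/m}\qquad(t\le T).$$

*Proof.* In this proof $\lesssim$ also hides powers of $1/\sigma$. A vector or operator is *small* if its Euclidean or Hilbert–Schmidt norm is $\lesssim\sqrt{D/m}$ whp.

**Step 0: The coupling.** List the observations as $u_0,p_0,u_1,p_1,\dots$, where $p_t=V_t-V_{t+1}$. Let $o$ be an initial segment and $o_{\rm new}$ the next entry. Let $\bar o,\bar o_{\rm new}$ be their counterparts in the limit process, and let $\omega,\omega_{\rm new}$ be the corresponding inputs among $h_0,\Xi_0,h_1,\dots$.

For $\lambda=(\lambda_{ds},\Lambda_s)$ indexed like $o$, define $\mathcal A\lambda=(\Psi_d)_d\in\mathcal H^D$ by
$$\Psi_d(v)=\sum_s\lambda_{ds}K(v,V_sx_d)+\frac1m\sum_sr_{ds}K(v,V_sx_d)\,\langle v-V_sx_d,\Lambda_sx_d\rangle.\tag4$$
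The adjoint $\mathcal A^\top$ takes the noiseless observations of its argument, namely $\Psi_d(V_tx_d)$ and $\sum_dr_{dt}\nabla\Psi_d(V_tx_d)x_d^\top$. Let $\mathcal A_+=[\mathcal A,\mathcal A_{\rm new}]$ include the next observation. This operator is determined by $o$.

Put $\mathcal K_+=\mathcal A_+^\top\mathcal A_++\mathcal S_+$, where $\mathcal S_+\succeq\sigma^2I$ is the diagonal noise covariance. Let $\mathcal K_+^0$ be the covariance of $(\omega,\omega_{\rm new})$. Dropping the subscript $+$ denotes the block indexed by $o$.

The likelihood of $o$ is the same as if its query points had been fixed in advance. Gaussian regression therefore gives
$$o_{\rm new}=\mathcal A_{\rm new}^\top\mathcal A\,\mathcal K^{-1}o+\operatorname{Schur}(\mathcal K_+)^{1/2}\xi,\tag5$$
where $\xi$ is standard Gaussian and independent of $o$. Using the same $\xi$, set
$$\omega_{\rm new}=\mathbb E[\omega_{\rm new}\mid\omega]+\operatorname{Schur}(\mathcal K_+^0)^{1/2}\xi.\tag6$$
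The inputs then have exactly their required law. We assume that $o-\bar o$ is small and show that $o_{\rm new}-\bar o_{\rm new}$ is small.

**Step 1: A candidate for $\mathcal K^{-1}o$.** Let $\lambda=(\mathcal K^0)^{-1}\omega$. Then $\lambda_{ds}$ depends only on $h_d$, and $\Lambda_s$ depends only on $\Xi$. Whp, for all $d$,
$$|\lambda_{ds}|,\ |\bar r_{ds}|\lesssim1,\qquad\|\Lambda_sx_d\|,\ \|\bar V_sx_d\|\lesssim\sqrt m.$$
Write $w_{dts}=(\bar V_t-\bar V_s)x_d$. Gaussian integration by parts gives
$$\mathbb E[\bar r_{dt}\lambda_{ds}]=\mathbb E\frac{\partial\bar r_{dt}}{\partial h_{ds}},\qquad\frac1m\mathbb E\langle w_{dts},\Lambda_sx_d\rangle=-q_d(t,s).\tag7$$
The first expression vanishes for $s>t$, and the second for $s\ge t$. Since the $m$ rows are independent, whp, for all $d$,
$$\big|K(\bar V_tx_d,\bar V_sx_d)-\kappa_d(t,s)\big|+\big|\tfrac1m\langle w_{dts},\Lambda_sx_d\rangle+q_d(t,s)\big|\lesssim m^{-1/2}.\tag8$$

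**Step 2: The candidate reproduces the limit process.** Let $\bar{\mathcal A}$ be (4) with $(\bar V,\bar r)$ in place of $(V,r)$, and let $\bar\Psi=\bar{\mathcal A}\lambda$. By (8), up to a small vector,
$$\bar\Psi_d(\bar V_tx_d)=\sum_s\kappa_d(t,s)\lambda_{ds}-\sum_{s<t}\kappa_d(t,s)q_d(t,s)\bar r_{ds}.\tag9$$
Differentiating (4) and using (8) gives, up to a small matrix,
$$\begin{aligned}\sum_d\bar r_{dt}\nabla\bar\Psi_d(\bar V_tx_d)x_d^\top=\frac1m\sum_{d,s}\kappa_d(t,s)\Big[&\bar r_{dt}\bar r_{ds}\,\Lambda_sx_d\\&-\big(\bar r_{dt}\lambda_{ds}-q_d(t,s)\bar r_{dt}\bar r_{ds}\big)w_{dts}\Big]x_d^\top.\end{aligned}\tag{10}$$
Terms involving observations outside $o$ are omitted. The error is small because $\|\sum_d\zeta_dx_d^\top\|_F^2\le Am\sum_d\|\zeta_d\|^2$ for any vectors $\zeta_d$.

The scalar coefficients in (10) are independent across $d$ and independent of the vectors they multiply. Replacing them by their means therefore has expected squared cost $\lesssim m^{-2}\cdot Dm=D/m$.

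By (7), the second part of (10) then becomes $-\sum_{s<t}(\bar V_t-\bar V_s)\Gamma(t,s)$. The first parts of (9) and (10), together with the noise covariance, are the rows of $\mathcal K_+^0$ applied to $(\lambda,0)$. Comparing with (2) and (3), up to small errors,
$$(\bar{\mathcal A}^\top\bar{\mathcal A}+\mathcal S)\lambda=\bar o,\qquad\bar{\mathcal A}_{\rm new}^\top\bar{\mathcal A}\lambda=\bar o_{\rm new}-\omega_{\rm new}+\mathbb E[\omega_{\rm new}\mid\omega].\tag{11}$$

**Step 3: Removing the bars.** Let
$$\epsilon_d=\sum_s\big(|r_{ds}-\bar r_{ds}|+\|(V_s-\bar V_s)x_d\|/\sqrt m\big),$$
summed over the quantities that enter $\mathcal A_+$. By the induction hypothesis and (A2), $(\epsilon_d)_d$ is small.

For a unit direction $a$, the maps $v\mapsto K(\cdot,v)$ and $v\mapsto\sqrt m\,\partial_aK(\cdot,v)$ have norm one in $\mathcal H$ and are $O(m^{-1/2})$-Lipschitz. Also $\|\bar\Psi_d\|_{\mathcal H}\lesssim1$. Hence each of
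$$\|\mathcal A_+-\bar{\mathcal A}_+\|_{HS}^2,\qquad\|(\mathcal A-\bar{\mathcal A})\lambda\|^2,\qquad\|(\mathcal A_+-\bar{\mathcal A}_+)^\top\bar\Psi\|^2$$
is $\lesssim\sum_d\epsilon_d^2$.

Lemma 1(d) gives $\|\mathcal A_+\|,\|\bar{\mathcal A}_+\|\lesssim1$. So (11) also holds with $\mathcal A_+$ in place of $\bar{\mathcal A}_+$. Since $\mathcal K\succeq\sigma^2I$, its first identity shows that $\mathcal K^{-1}o-\lambda$ is small. The mean in (5) therefore equals the right side of the second identity, up to a small error.

**Step 4: The fluctuations.** We claim that $\mathcal K_+-\mathcal K_+^0$ is small. By Step 3 we may compute with $\bar{\mathcal A}_+$. There are four kinds of terms.

- The value–value blocks are diagonal, with entries $\lesssim m^{-1/2}$ by (8).
- The value–update blocks have $D$ rows, each of norm $\lesssim\|w_{dts}\|/m\lesssim m^{-1/2}$.
- The update–update blocks contain $I_m\otimes m^{-1}\sum_da_dx_dx_d^\top$. Here $a_d$ is the sum of a term $\lesssim m^{-1/2}$ and a centered term that is independent across $d$. These contribute squared Hilbert–Schmidt norms $\lesssim P/m$ and $\lesssim D/m$.
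- They also contain $m^{-2}\sum_da'_d\,w_{dts}w_{dts}^\top\otimes x_dx_d^\top$ with $|a'_d|\lesssim1$. This has operator norm $\lesssim1$ and trace norm $\lesssim D/m$, so it is small.

On matrices with spectrum in $[\sigma^2,L]$, the map $\operatorname{Schur}(\cdot)^{1/2}$ is Lipschitz in Hilbert–Schmidt norm, with constant polynomial in $L$ and $1/\sigma$. So the last terms of (5) and (6) differ by a small vector. With Step 3, this completes the induction. ∎

## 9 Reading Off the Rates

*Proof of Theorem 1.1.* Take $\sigma=D^{-c}$ with $c$ small enough that $(\sigma^{-1}\log D)^Cm^{-1/2}\le D^{-\delta/4}$. Join the couplings of Lemmas 2, 4 and 3. The same conclusion holds for the independent model, without (A3). ∎

*Proof of Theorem 1.2.* We have $\bar V_1=-\Xi_0$. Thus $q_d(1,0)=\|x_d\|^2$ and $\kappa_d(1,0)=\exp(-x_d^\top\Sigma(0,0)x_d/2)=\kappa_d$. Substitute $h_{d1}=\kappa_dh_{d0}+\sqrt{1-\kappa_d^2}\,Z_d$ into (2). ∎

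*Proof of Theorem 1.3.* By induction, $\|\Sigma\|$ and $\|\Gamma\|$ are $O(\varrho)$. Hence $Q(t,s)=I+O(\varrho)$ for $s<t$, $\kappa_d(t,s)=1-O(\varrho)$, and $\mathbb E(h_{dt}-h_{d0})^2=O(\varrho)$.

Equation (2) becomes $\bar u_{dt}=\bar u_{d0}-\|x_d\|^2\sum_{s<t}\bar r_{ds}$, up to $O(\sqrt\varrho)$ in $L^2$. The solo curve satisfies this equation exactly, and $\psi$ is Lipschitz. ∎

# Part II: Ghost Absorption

**Setting:** Take $\varphi(u)=u$ and $\psi_{dt}(u)=\eta_t(u-y_d)$. Let $D/P$ converge to a constant, again denoted $\rho$, and put $\gamma=1-1/\rho$. The data are *balanced with target size $b\ge0$* if $\|x_d\|=1$, the targets are uniformly bounded, and
$$\Big\|\frac1m\sum_dx_dx_d^\top-\rho I\Big\|\to0,\qquad\Big\|\frac1m\sum_dy_d^2x_dx_d^\top-\rho b^2I\Big\|\to0.$$
Independent uniform unit vectors are balanced whp for every assignment of targets $\pm b$.

**The Frozen Benchmark:** Up to $o(1)$ in total variation, the initial outputs are independent standard Gaussians, independent of $R_0$. The null space of $R_0$ has dimension at least $D-P$. So the initial ghost error is at least $(\gamma-o(1))D$ whp.

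**Two Thresholds:** Put $\chi(x)=(\gamma-x)/(1-x)$ and
$$\sqrt{E_\pm}=\sup\Big\{x\Big(\sqrt{\chi(x)+b^2/4}\pm b/2\Big):\ 0<x<1,\ \chi(x)\ge-b^2/4\Big\}.$$
The value is taken to be zero if the set is empty or the supremum is negative.

**Theorem 2 (Ghost Absorption).** *Assume (A1)–(A3), a linear output unit, and balanced data.*

1. ***Deterministic Error:*** *For each fixed schedule $(\eta_t,\nu_t)_{t<T}$, the error $\mathcal E_T/D$ converges in probability to a number $E_T$. It depends only on $\rho$, $b$ and the schedule.*
2. ***Floor:*** *Every such schedule has $E_T\ge E_-$.*
3. ***Absorption:*** *With $\eta_t=\eta$, $\nu_t=\eta^{3/2}$ and $T=\lceil\eta^{-4}\rceil$, we have $\limsup_{\eta\to0}E_T\le E_+$.*

**Consequences:** The function $\chi$ decreases from $\chi(0)=\gamma$. The formula for $E_\pm$ therefore gives the following.

- **Cubic Law:** If $b=0$ and $\gamma>0$, then $E_-=E_+=\max_{0\le x\le\gamma}x^2\chi(x)=E_*$. Taking $x=2\gamma/3$ gives $E_*\ge\frac4{27}\gamma^3$. The inequalities $x\le\gamma$ and $\chi(x)\le\gamma$ give $E_*\le\gamma^3$. As $\gamma\to0$, $E_*\sim\frac4{27}\gamma^3$.
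- **Some Error Survives:** If $\rho>1$, then $E_->0$ for every $b$.
- **Fitting:** $E_+=0$ exactly when $1/\rho\ge1+b^2/4$. In the limit, this is the condition $MM'\ge D+\frac14\|y\|^2$.

## 10 Reduction to $M=1$

*Proof of Theorem 2.1.* We show by induction that $Q,\Sigma,\Gamma$ are within $o(1)$ of scalar multiples of $I$, with scalars depending only on $\rho$, $b$ and the schedule.

If this holds so far, then $\kappa_d$ and $q_d$ are independent of $d$, up to $o(1)$. By (2), $\bar u_{dt}-y_d$ is linear in $(h_d,y_d)$, with coefficients independent of $d$ up to $o(1)$. Each expectation in $\Sigma$ and $\Gamma$ thus has the form $a+a'y_d^2+o(1)$. Balance completes the induction.

Taking traces in the balance condition gives $D^{-1}\sum_dy_d^2\to b^2$. Theorem 1.1 and the law of large numbers finish the proof. ∎

The same argument applies to the independent model with $M=1$, $m=P$, $x_d=1$ and $y_d=b$. That model has the same $E_T$, so **we work in it from now on**. Rescale by $v=V/\sqrt P$, and put
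$$E(v)=\frac1D\sum_d\big(F_d(\sqrt P\,v)-b\big)^2,\qquad\ell(v)=\frac D{2P}E(v).$$
The dynamics become $v_{t+1}=v_t-\eta_t\nabla\ell(v_t)+\zeta_t$, with $\zeta_t\sim\mathcal N(0,\nu_t^2I/P)$.

## 11 Curvature Is Controlled by the Error

**Lemma 5 (Smoothness).** *For fixed $\Lambda\ge1$, whp the first three derivatives of $\ell$ have norm at most $L_\Lambda=C\log(2\Lambda)$ on $\|v\|\le\Lambda$. Moreover, every moment of $\sup_v\max_{j\le3}\|\nabla^j\ell(v)\|/(1+\|v\|)$ is bounded uniformly in $P$.*

*Proof.* Let $f(v)=(F_d(\sqrt Pv))_d/\sqrt P$. For unit vectors $a,a'$ and $j\le3$, the Gaussian variable $\langle a',\partial_a^jf(v)\rangle$ has variance $O(1/P)$. Its canonical metric is at most $O(P^{-1/2})$ times the Euclidean metric on $(v,a,a')$, a space of dimension $O(P)$.

Dudley's bound and Borell–TIS bound its supremum by $C\sqrt{\log(2\Lambda)}$, with Gaussian tails. The product rule gives the first claim. Summing over dyadic $\Lambda$ gives the second. ∎

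We use the following standard fact about free convolution [Anderson et al., 2010; Biane, 1997]. Let $J\in\mathbb R^{D\times P}$ have independent $\mathcal N(0,1/P)$ entries. Let $Z$ be an independent GOE matrix with off-diagonal variance $s/P$. The spectral distribution of $J^\top J+Z$ converges to a law $\mu_s$ that is weakly continuous in $s$. Its Stieltjes transform $g=\int(\lambda-z)^{-1}d\mu_s(\lambda)$ satisfies
$$z=\frac\rho{1+g}-\frac1g-sg.\tag{12}$$
The right side has at most one critical point on $g>0$, and its supremum there is the left edge of $\mu_s$.

**Lemma 6 (Bulk Curvature).** *For $0<\epsilon<1$ there is $c=c(\epsilon,\rho,b)\in(0,1)$ with the following property. For every fixed $\Lambda$, whp, at all $\|v\|\le\Lambda$:*

- (a) *If $E(v)\le E_--\epsilon$, then all but $o(P)$ eigenvalues of $\nabla^2\ell(v)$ are at least $c$.*
- (b) *If $E_++\epsilon\le E(v)\le E_++2+b^2$, then at least $cP$ eigenvalues are at most $-c$.*

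*Proof.* **Step 1: Decompose.** Evaluate $F_d$ and its derivatives at $\sqrt P\,v$. Let $u_d=F_d$ and $e_d=u_d-b$, let $J$ have rows $\nabla F_d$, and let $Z_d=\nabla^2F_d+u_dI/P$. Differentiating $K$ shows that, at a fixed $v$, the quantities $u$, $J$ and $(Z_d)$ are independent. Each $Z_d$ is GOE with off-diagonal variance $1/P^2$. We have
$$\nabla^2\ell=J^\top J+\sum_de_dZ_d-\frac{\langle e,u\rangle}PI.$$

**Step 2: Make the spectrum uniform.** Fix $v$, and temporarily treat $e$ as a fixed vector of norm $O(\sqrt P)$. The first two terms then have spectral distribution close to $\mu_s$, with $s=\|e\|^2/P$.

Except with probability $e^{-\Omega(P^2)}$, we have $\|J\|_F=O(\sqrt P)$. On that set, the spectral average of a Lipschitz test function is $O(1/P)$-Lipschitz in the underlying standard Gaussians. A fixed deviation therefore has probability $e^{-\Omega(P^2)}$.

A net of constant mesh for $(v,e/\sqrt P)$ has only $e^{O(P)}$ points. By the bounds in the proof of Lemma 5, the approximation thus holds for all $(v,e)$ simultaneously. In particular, it holds for the true error vector at each $v$.

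**Step 3: Locate the edge.** Substitute $x=1/(1+g)$ and $s=\rho E$ in (12). Note that $|\langle e,u\rangle/D-E|\le b\sqrt E$. The left edge of the Hessian's limiting spectrum therefore lies between the two numbers
$$\rho\sup_{0<x<1}x\Big[\chi(x)-\frac E{x^2}\pm\frac{b\sqrt E}x\Big].$$

The bracket is a quadratic in $\sqrt E/x$. If $E<E_-$, the bracket with the minus sign is positive for some $x$. If $E>E_+$, the bracket with the plus sign is negative for every $x$. In the latter case the supremum is attained, since the expression tends to $-\infty$ at both endpoints.

On the compact ranges in (a) and (b), the edge is thus bounded away from zero with the claimed sign. In (b), weak continuity and compactness give a uniform positive mass below a fixed negative number. ∎

## 12 The Floor

*Proof of Theorem 2.2.* Suppose that $E_T<E_-$.

**Step 1: A translation identity.** Consider any finite schedule, and regard $v_t$ as a function of the starting point $v_0$. The fields are stationary, so the law of $v_t-v_0$ does not depend on $v_0$. Differentiating its mean gives
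$$\mathbb E\,\frac1P\operatorname{Tr}\frac{\partial v_t}{\partial v_0}=1.\tag{13}$$

To justify this, note that the Jacobian's norm is bounded by a fixed polynomial in $\|v_0\|$, the noise norms and the supremum in Lemma 5. This permits differentiation under the expectation. It also makes the normalized trace uniformly integrable in $P$.

**Step 2: Extend the run.** Whp, both $\|v_T\|$ and $\|\partial v_T/\partial v_0\|$ are at most a constant $C_T$. Choose a large $\tau$, and put $\Lambda=C_T+\sqrt{\rho\tau E_-}+1$. Append $n$ noiseless steps of size $\eta'=\tau/n\le1/L_\Lambda$.

Each added step lowers $\ell$ by at least $\frac12\eta'\|\nabla\ell\|^2$. By Cauchy–Schwarz, the added path has length at most $\sqrt{\rho\tau E_-}$, so it stays in the ball of radius $\Lambda$. Its error stays below $E_--\epsilon$, for some $\epsilon>0$ independent of $\tau$.

**Step 3: Contract.** By Lemma 6(a), each added Jacobian factor $I-\eta'\nabla^2\ell$ is a matrix of norm at most $1-c\eta'$ plus a bounded matrix of rank $o(P)$. There are only $n$ factors. Hence whp
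$$\Big|\frac1P\operatorname{Tr}\frac{\partial v_{T+n}}{\partial v_0}\Big|\le C_Te^{-c\tau}+o(1).$$
Neither $C_T$ nor $c$ depends on $\tau$. For large $\tau$, this contradicts (13). ∎

## 13 Noise Absorbs the Ghost Error

*Proof of Theorem 2.3.* Fix $\epsilon\in(0,\frac12)$ and take $c$ from Lemma 6. Fix a small $\eta$, and then let $P\to\infty$. Here $\lesssim$ hides constants and powers of $\log(1/\eta)$.

Put $\Lambda=\eta^{-4}$ and $L=L_\Lambda\lesssim1$. The total drift is at most $T\eta L\lesssim\eta^{-3}$. Whp the partial sums of the noise are at most $2\eta^{3/2}\sqrt T$. So the run stays in the ball of radius $\Lambda$.

**Step 1: One iteration.** We have $\|\zeta_t\|^2\to\eta^3$, and the inner product of $\zeta_t$ with any bounded vector independent of it tends to zero. So whp, for all $t<T$,
$$\ell(v_{t+1})\le\ell(v_t)-\tfrac\eta2\|\nabla\ell(v_t)\|^2+L\eta^3.\tag{14}$$
Divide time into blocks of $n=\lceil\eta^{-1}\log(1/\eta)\rceil$ steps. Within a block, $\ell$ rises by at most $nL\eta^3\lesssim\eta^2$.

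**Step 2: A block without progress stays local.** Consider a block starting at a point $v$ covered by Lemma 6(b). Index its steps from zero, and put $\Delta_i=v_i-v$. Suppose the block lowers $\ell$ by less than $\eta^2$.

Then (14) gives $\eta\sum_i\|\nabla\ell(v_i)\|^2\lesssim\eta^2$. The noise sums within the block are $\lesssim\eta$, so Cauchy–Schwarz gives $\|\Delta_i\|\lesssim\eta$. With $H=\nabla^2\ell(v)$, Taylor's theorem yields
$$\Delta_{i+1}=(I-\eta H)\Delta_i-\eta\nabla\ell(v)+\zeta_i+\eta\beta_i,\qquad\|\beta_i\|\lesssim\eta^2.$$

**Step 3: The noise prevents this.** Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue at most $-c$.  Put $Y=(I-\eta H)^{-1}\Pi$, so that $\|Y\|\le(1+c\eta)^{-1}$. Multiply the recursion by $Y^{i+1}$ and sum to get
$$\sum_{i<n}Y^{i+1}\big(\zeta_i-\eta\nabla\ell(v)\big)=Y^n\Delta_n-\eta\sum_{i<n}Y^{i+1}\beta_i.$$
The right side has norm $\lesssim\eta^{1+c/2}$.

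Conditional on the fields and $v$, the left side is Gaussian. In at least $cP$ orthogonal directions its coordinates are independent, each with variance at least
$$\frac{\eta^3}P\sum_{i<n}(1+\eta L)^{-2i-2}=\Omega\Big(\frac{\eta^2}{LP}\Big).$$
Shifting a centered Gaussian cannot increase the probability of a centered ball. So whp the left side has norm $\Omega(\eta/\sqrt L)$. For small $\eta$ this contradicts the bound on the right side. Hence whp every such block lowers $\ell$ by at least $\eta^2$.

**Step 4: Count the blocks.** Initially $E\to1+b^2$. At the start of each block, either $E<E_++\epsilon$ or Step 3 lowers it. Together with Step 1, this also maintains the upper limit required in Lemma 6(b).

There are about $\eta^{-3}/\log(1/\eta)\gg\eta^{-2}$ blocks, so $E$ falls below $E_++\epsilon$. After that, it never exceeds this level by more than $\lesssim\eta^2$. Thus $E_T\le E_++2\epsilon$ for all small $\eta$. ∎

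# Part III: Conclusions

## 14 Discussion

**Why Ghost Error Is Absorbed:** Ghost error contributes nothing to the gradient, but it does contribute to the Hessian, through $\sum_de_dZ_d$. Even when $MM'<D$, this term creates negative curvature until the error is small enough for $J^\top J$ to outweigh it. For zero targets, the balance occurs at $E_*$.

**Scope and Limitations:** Condition (A3) makes distinct points see almost unrelated parts of the readout. The theorems therefore concern memorization and say nothing about generalization. The floor applies to iteration counts that do not grow with $D$. The upper bound uses noise. The two bounds coincide for $b=0$ and when $1/\rho\ge1+b^2/4$, and they leave a gap otherwise.

## 15 Open Problems

1. **Nonzero Targets:** Determine the limiting error within $[E_-,E_+]$.
2. **No Noise:** Does noiseless gradient descent also approach $E_*$ for zero targets?
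3. **Other Readouts:** Extend Theorem 1 to standard initialization, where different points see correlated parts of $f_3$.

## 16 Conclusion

Under a random Fourier readout with separated points, the effect of a moving rate matrix can be computed exactly for any fixed number of iterations. A point's sensitivity gives the leading term of its learning curve, and equations (2) and (3) give the rest. For isotropic data and zero targets, the rank deficit still sets the error floor, but the floor is of order $\gamma^3$ instead of $\gamma$.
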